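# The Role of Rank in Uncapacitated Dynamic Assortment with Dual Contextual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized assortment selection can be modeled by a multinomial logit whose utilities are bilinear in $d_1$ user features and $d_2$ item features. For a parameter matrix of rank $r$, Lee, Sun and Liu (2024) obtain regret $\tilde O((d_1+d_2)r\sqrt T)$. We ask how far this can be improved when the assortment capacity does not bind. We assume i.i.d. users, bounded user-item interactions and bounded total attraction. For every rank, the regret can be reduced to $\tilde O(\sqrt{d_1T}+rd_1(d_1+d_2))$, and the leading term is optimal. For very large catalogs, with $d_2$ of order at least $T^2$, the rank instead determines the exponent of $T$. There we prove a lower bound for every rank and match it up to a factor $T^{o(1)}$. In particular, if $r=\lceil(\log T)^\gamma\rceil$ and $d_1=T^{o(1)}$, the minimax regret is $T^{1/2+o(1)}$ for $\gamma\le1$ and $T^{3/4-1/(4\gamma)+o(1)}$ for $\gamma>1$. Our policies are not computationally efficient.

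***Keywords:*** Bandit algorithm, long-tail items, low-rankness, minimax lower bound, multinomial logit

## 1 Introduction

An online retailer must decide which products to show each visitor while it is still learning what visitors like. It may withhold products even when it has room for all of them, because a cheap product draws purchases away from expensive ones. The right selection depends on the visitor, and the only feedback is a purchase or its absence.

Lee, Sun and Liu (2024) formalize this task as Low-rank Online Assortment with Dual-contexts (LOAD). A fixed catalog of $N$ items with features $p_i$ meets a stream of users with features $q_t$, and utilities have the form $p_i^\top\Phi q_t$. Their regret bound $\tilde O((d_1+d_2)r\sqrt T)$ scales with the number of free parameters of $\Phi$. They suggest that low rank helps with rarely purchased items, and they leave open the dependence on the capacity $K$.

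We study the large-capacity end of that question, where the best assortment fits on the page. The parameter count then ceases to govern the regret. Under the assumptions of Section 4.1, and for $d_1\le T$ and $d_2\geq 2$, we obtain the following rates.

| Rank | Regime | Minimax regret |
|---|---|---|
| any $r$ | $T\ge r^2d_1(d_1+d_2)^2$ | $\tilde\Theta(\sqrt{d_1T})$ |
| fixed $r$ | any $d_2$ | $\tilde\Theta(\sqrt{d_1T})$ |
| $r=\lceil(\log T)^\gamma\rceil$ | $d_2\ge CT^2$, $d_1=T^{o(1)}$ | $T^{\max\{1/2,\;3/4-1/(4\gamma)\}+o(1)}$ |
| $r\ge T^\gamma$ | $d_2\ge CT^2$ | $\tilde\Theta\big(\min\{d_1^{1/4}T^{3/4},\ \sqrt{rd_1T}+r^{1/4}T^{3/4}\}\big)$ |

Here $\gamma>0$ is fixed. Over long horizons, neither the item dimension nor the rank affects the rate. For very large catalogs the rank is decisive, and near-$\sqrt T$ regret is lost once $r$ exceeds $(\log T)^{1+o(1)}$.

The lower bound uses a long tail of expensive items and one cheap item. The platform should show the cheap item exactly when the user's total attraction to the tail is small. Although each utility is linear in the user's features, we show that this total can encode almost any sign pattern on $k$ categorical attributes, at a suitable amplitude. The rank limits the number of attributes and levels. The main difficulty is that the platform sees which item was bought, and we show that this is useless when the tail is long enough.

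For a moderate catalog, item identities are what make the first row of the table possible. Each user buys at most one item, so a correction to the estimates of all $N$ attractions has bounded total noise. We combine this observation with a linearization that always underestimates attractions, which gives valid lower confidence bounds on the optimal revenue.

### 1.1 Related Work

- **Contextual Dynamic Assortment Selection.** For $d$-dimensional joint features, Chen, Wang and Zhou (2020) and Lee and Oh (2024) obtain regret $\tilde O(d\sqrt T)$. Zhang et al. (2026) obtain the leading term $\tilde O(\sqrt{dT\log N})$, which becomes $\tilde O(\sqrt{d_1d_2T})$ in our model. The bounds of Zhang and Luo (2024) for general utility classes grow polynomially with $N$. These results allow binding capacities, and they do not improve when the capacity is removed.

- **Uncapacitated Assortment Selection.** Without a capacity, an optimal assortment consists of the items above a revenue threshold (Talluri and van Ryzin, 2004). The closest earlier work is Chen, Wang and Zhou (2018). They prove that the minimax regret without contexts is $\Theta(\sqrt T)$ whatever $N$ is, in contrast with $\Omega(\sqrt{NT})$ for $K\le N/4$ (Chen and Wang, 2018). Our lower bound shows that their catalog-free $\sqrt T$ rate can fail once users have features.

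- **Low-Rank Bandits.** Jun et al. (2019), Kallus and Udell (2020) and Jedra et al. (2024) use low rank to estimate a parameter matrix, and their bounds grow with both of its dimensions. Here the rank instead limits the complexity of a sum of exponentials.

Borrowed techniques are credited where they are used.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The letters $c,C$ denote positive absolute constants that may change between lines. Tildes hide powers of $\log(NT)$. Throughout, $T\ge3$, $1\le r\le\min\{d_1,d_2\}$ and $d_1\le T$.

## 2 Problem Formulation

The platform knows the horizon $T$, the item features $p_i\in\mathbb R^{d_2}$, the revenues $\rho_i\in[0,1]$, and a compact set $\mathcal Q\subset\mathbb R^{d_1}$ of possible user features. Item $i$ has utility $p_i^\top\beta+p_i^\top\Phi q$ for user $q$, where $\beta$ and $\Phi$ are unknown. This is the LOAD model with user feature $(1,q)$, so the main effect $\beta$ adds at most one to the rank. We write the attraction of item $i$ as
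$$w_i(q)=a_ie^{u_i(q)},\qquad a_i=e^{p_i^\top\beta},\qquad u_i(q)=p_i^\top\Phi q .$$

At time $t$ the platform sees $q_t$ and offers any $S_t\subset[N]$. Capacities return in Proposition 1. Offered $S$, user $q$ buys nothing with probability $P_0=(1+\sum_{j\in S}w_j(q))^{-1}$ and buys $i\in S$ with probability $P_i=P_0w_i(q)$. The platform observes the indicators $y_{0t},y_{it}$ and earns $Y_t=\sum_i\rho_iy_{it}$. With $R_q(S)=\sum_{i\in S}\rho_iP_i$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_SR_{q_t}(S)-R_{q_t}(S_t)\Big).$$

We will use the familiar threshold description of the optimum. Put
$$S_\theta=\{i:\rho_i>\theta\},\qquad F_q(\theta)=\sum_i(\rho_i-\theta)_+w_i(q),\qquad G_q(\theta)=F_q(\theta)-\theta .$$
The function $G_q$ has slope at most $-1$ and a unique zero $\theta^*(q)\in[0,1]$. From the identity $R_q(S)-\theta=P_0[\sum_{i\in S}(\rho_i-\theta)w_i(q)-\theta]$ we obtain
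$$R_q(S_\theta)-\theta=P_0\,G_q(\theta),\tag{1}$$
$$\theta^*(q)-R_q(S)=P_0\sum_{i\in S\triangle S_{\theta^*(q)}}w_i(q)\,|\rho_i-\theta^*(q)| .\tag{2}$$
Thus $\theta^*(q)$ is both the optimal threshold and the optimal revenue.

## 3 Algorithms

Both policies offer threshold assortments and use the grid $\mathcal G=\{0,1/T,\dots,1\}$.

### 3.1 Forecasting the Revenue

The first policy predicts its own revenue and shows the items whose revenue exceeds the prediction. It uses defensive forecasting (Vovk, Takemura and Shafer, 2005), which remains valid when predictions affect outcomes (Perdomo, 2025). The threshold tests resemble those used in omniprediction (Okoroafor, Kleinberg and Kim, 2025).

For $f:\mathcal Q\to\mathbb R$ and $\vartheta\in\mathcal G$, let $s=1$ if $f(q)>\vartheta$ and $s=-1$ otherwise. Define
$$h_{f,\vartheta}(q,\theta)=s\cdot\min\big\{1,\ (2+Ts(\vartheta-\theta))_+\big\}.$$
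Lemma 3 constructs finite classes $\mathcal F_{r',k,m}$ that depend only on $\mathcal Q$ and $T$. A *bettor* $j$ consists of indices $r'\in[d_1]$, $k\in\{0,\dots,T\}$ and $m\in[T]$, a level $\vartheta\in\mathcal G$, a stake $\eta_j\in\{\frac12,\frac13,\dots,\frac1T\}$, and a function $f\in\mathcal F_{r',k,m}$. Its test is $h_j=h_{f,\vartheta}$.

**Algorithm 1 (Revenue Forecasting).** Split one unit of capital evenly over the tuples $(r',k,m,\vartheta,\eta_j)$, and then evenly over $f$. Let $Z_j$ be the capital of bettor $j$. At each time $t$:

1. Form the continuous function $A(\theta)=\sum_jZ_j\eta_jh_j(q_t,\theta)$.
2. If $A(0)\le0$, set $\theta_t=0$. Otherwise, if $A(1)\ge0$, set $\theta_t=1$. Otherwise let $\theta_t$ be the smallest zero of $A$ in $[0,1]$.
3. Offer $S_{\theta_t}$ and multiply each $Z_j$ by $1+\eta_jh_j(q_t,\theta_t)(Y_t-\theta_t)$.

### 3.2 Debiased Lower Confidence Thresholds

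The second policy maintains a lower confidence bound $\ell(q)$ on $\theta^*(q)$. Playing the lowest plausible action to obtain feedback on all higher ones is an idea from auctions (Han, Zhou and Weissman, 2020). The estimate is a one-step correction with sample splitting (see Chernozhukov et al., 2018). We treat its second-order errors as corruptions and use the weights of He et al. (2022).

Each user receives an independent uniform label, which we regard as part of $q$. Users are ordered by $\ell(q)$, with ties broken by labels.

Choose $d\le d_1+1$ points of $\{(1,q):q\in\mathcal Q\}$ that form a basis of its span in which every $(1,q)$ has coordinates $x(q)\in[-1,1]^d$. This is possible by fact (F2) in Section S.2. Let $\Gamma=r(d_1+d_2)\log(NT)$, and let $\mathcal W$ be the finite model class of Lemma 5.

**Algorithm 2 (Debiased Thresholds).** Start with $\ell\equiv0$. For $n=1,2,4,\dots$, until time runs out:

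1. Offer $S_{\ell(q)}$ to each of the next $2n$ users.
2. From the first $n$, compute the maximum likelihood estimate $\hat w_i=\hat a_ie^{\hat u_i}$ over $\mathcal W$.
3. Sort the other $n$ users in increasing order as $q_1,\dots,q_n$. Let $\hat P_{0j}$ be the fitted no-purchase probability of user $j$. For $i\in S_{\ell(q_j)}$ set
$$\xi_{ij}=e^{-\hat u_i(q_j)}\big(y_{ij}-\hat w_i(q_j)y_{0j}\big)/\hat P_{0j}.$$
4. With $x_j=x(q_j)$ and $\Lambda_0=I/d$, set
$$\nu_j=\|x_j\|_{\Lambda_{j-1}^{-1}},\qquad\pi_j=\min\{1,1/(\Gamma\nu_j)\},\qquad\Lambda_j=\Lambda_{j-1}+\pi_jx_jx_j^\top .$$
5. For a new user $q$ preceded by exactly $m$ of the sorted users, put $\nu(q)=\|x(q)\|_{\Lambda_m^{-1}}$ and $\alpha_j=\pi_jx(q)^\top\Lambda_m^{-1}x_j$. For $\theta\ge\ell(q)$ define
$$\hat F_q(\theta)=\sum_{i\in S_\theta}(\rho_i-\theta)\Big[\hat w_i(q)+e^{\hat u_i(q)}\sum_{j\le m}\alpha_j\xi_{ij}\Big].$$
6. Let $\ell'(q)$ be the largest $\theta\in\mathcal G$ with $\theta\ge\ell(q)$ and $\hat F_q(\theta)-C_0\sqrt{\log T}\,\nu(q)\ge\theta$, or $\ell(q)$ if there is none. Replace $\ell$ by $\ell'$.

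Here $C_0$ is a sufficiently large absolute constant. Step 5 is well defined because each user $j\le m$ was shown all of $S_{\ell(q)}$.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Users).** The $q_t$ are i.i.d. from an unknown distribution on $\mathcal Q$.

**Assumption 2 (Interactions).** The rank of $\Phi$ is at most $r$, and $|u_i(q)|\le1$ for all $i\in[N]$ and $q\in\mathcal Q$.

**Assumption 3 (Total attraction).** $\sum_ia_i\le1$.

The last two assumptions give $\sum_iw_i(q)\le e$. Hence $P_0\ge1/4$, and the slope of $G_q$ lies in $[-4,-1]$. We need no lower bound on the purchase probability of an item, on a singular value of $\Phi$, or on the feature covariances.

Let $\mathcal R_T^*(d_1,d_2,r)$ be the minimax regret under these assumptions, maximized over the known catalog and the set $\mathcal Q$.

### 4.2 Main Results

The parameter count is replaced by the following effective dimension:
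$$H=\max_{k\ge1}\ \min\Big\{\binom{r+k}{k},\ \frac{\sqrt{rT}}{k!}\Big\},\qquad D=\min\big\{\sqrt{d_1T},\ rd_1+H\big\}.$$
The binomial coefficient counts monomials of degree at most $k$ in $r$ latent factors. The factorial comes from the Taylor series of the exponential. Let $k_*$ be the smallest maximizer in the definition of $H$.

**Theorem 1 (Lower Bound).** *If $d_2\ge2$, then $\mathcal R_T^*(d_1,d_2,r)\ge c\sqrt{d_1T}$, already with two items. If $d_2\ge CT^2$, then*
$$\mathcal R_T^*(d_1,d_2,r)\ \ge\ \frac{c\,\sqrt{DT}}{4^{k_*}(\log T)^{1/4}} .\tag{3}$$
*Both bounds hold even when $\beta$ and the user distribution are known.*

**Theorem 2 (Catalog-Free Regret Bound).** *Under Assumptions 2 and 3, Algorithm 1 satisfies $\mathcal R_T\le C\sqrt{DT\log T}$ for all $N$ and $d_2$. It uses neither the rank nor the item features, and the users may be chosen adaptively.*

Section S.2.4 shows that $k_*!\le T$ and $r^{k_*-1}\le T$. The gap between (3) and Theorem 2 is therefore always $T^{o(1)}$, and it is polylogarithmic when $r\ge T^\gamma$.

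**Corollary 1 (Transition at Logarithmic Rank).** *Fix $\gamma>0$.*

1. *If $r$ is fixed and $d_2\ge2$, then $\mathcal R_T^*=\tilde\Theta(\sqrt{d_1T})$. The logarithmic factor depends on $r$.*
2. *If $r=\lceil(\log T)^\gamma\rceil$, $d_1=T^{o(1)}$ and $d_2\ge CT^2$, then $\mathcal R_T^*=T^{\max\{1/2,\,3/4-1/(4\gamma)\}+o(1)}$.*
3. *If $r\ge T^\gamma$ and $d_2\ge CT^2$, then $\mathcal R_T^*=\tilde\Theta(\min\{d_1^{1/4}T^{3/4},\ \sqrt{rd_1T}+r^{1/4}T^{3/4}\})$, with constants depending on $\gamma$.*

In particular, no regret bound of the form $\mathrm{poly}(d_1,r,\log(NT))\,T^{\alpha}$ with $\alpha<3/4$ is possible. For a given item dimension, however, the rank eventually drops out.

**Theorem 3 (Regret over Long Horizons).** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathcal R_T\le C\sqrt{d_1T}\,\log T+C\,rd_1(d_1+d_2)\log^4(NT).$$

By Theorem 1, the leading term is optimal up to a factor $\log T$. This holds even at full rank, where $\Phi$ has $d_1d_2$ free parameters.

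**Remark 1 (Item Identities).** Theorem 3 relies on seeing which item was bought. Suppose $d_2>r$ and $T\ge Cr^2d_1\log T$. Then every policy that offers threshold assortments and receives only revenues as feedback has worst-case regret at least $c\sqrt{rd_1T}$. The proof is at the end of Section S.2.2.

Finally, we restore a capacity $K\le N$, which constrains both the policy and its benchmark.

**Proposition 1 (Capacity).**

1. *If $|S_{\theta^*(q)}|\le K$ for all $q\in\mathcal Q$, the bounds of Theorems 2 and 3 remain attainable.*
2. *In general, they are attainable with the extra term $T(1-K/N)$.*
3. *If $d_2\ge N\ge K\ge CT^3$, the minimax regret over catalogs of size $N$ with capacity $K$ is at least a constant times the sum of $T(1-K/N)$ and the right side of (3).*

For very large catalogs, then, any fixed fraction of missing shelf space forces linear regret in the worst case.

## Supplementary Materials

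## S.1 Future Directions

Three questions remain open. When the rank grows, we have not determined the minimax regret for item dimensions between the range where Theorem 3 is tight and $d_2\asymp T^2$. We have not determined the dependence on a binding capacity for moderate catalogs. Finally, both algorithms enumerate exponentially large classes, and we do not know whether polynomial-time policies attain the same rates.

## S.2 Technical Proofs

Let $\mathbb B$ be the set of linear functions on $\mathcal Q$ with supremum norm at most one. We use two standard facts.

- **(F1)** A subset of a radius-$b$ ball in a $p$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2b/\varepsilon)^p$ points.
- **(F2)** A compact set in a finite-dimensional space contains a basis of its span in which all its elements have coefficients in $[-1,1]$. One takes a basis of maximal absolute determinant (Awerbuch and Kleinberg, 2008).

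### S.2.1 Proof Sketch

For Theorem 1, we reduce assortment selection to guessing signs (Lemma 1) and encode the signs in a low-rank tail (Lemma 2). For Theorem 2, we approximate $F_q(\vartheta)$ by a small class (Lemma 3) and charge the loss on each item to one bettor (Lemma 4). For Theorem 3, we bound the error of the initial estimate (Lemma 5) and show that it enters only at second order (Lemma 6).

### S.2.2 Proof of Theorem 1

Let $\mathcal Q$ have $n\le T$ points, and put $\epsilon=\frac18\sqrt{n/T}$. Call $\sigma\in\{\pm1\}^{\mathcal Q}$ *realizable* if some finitely supported distribution $\mu_\sigma$ on $\mathbb B$ satisfies
$$\mathbb E_{u\sim\mu_\sigma}e^{u(q)}=1+\epsilon\sigma(q)\quad\text{for all }q\in\mathcal Q,\tag{4}$$
and the coefficient vectors of its atoms span at most $r$ dimensions.

**Lemma 1.** *If at least $7/8$ of all $\sigma$ are realizable and $d_2>(160T)^2$, then $\mathcal R_T^*\ge c\sqrt{nT}$. If the $\mu_\sigma$ are point masses, two items and $d_2\ge2$ suffice.*

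The proof combines Assouad's method with the idea, familiar from distribution testing (Valiant, 2011), that samples without repetitions reveal only averages.

*Proof.* Users are uniform on $\mathcal Q$, and item features are distinct standard basis vectors. There are $J=(160T)^2$ *tail* items with $\rho_i=1$ and $a_i=1/(2J)$. One *pivot* item has revenue $1/3$, main attraction $1/4$ and no interaction. For realizable $\sigma$, draw the tail interactions $u_i$ independently from $\mu_\sigma$. Every draw satisfies Assumptions 1–3.

*Step 1: mistakes are costly.* Let $V(q)\le e/2$ be the total attraction of the tail. Its mean is $\bar V(q)=(1+\epsilon\sigma(q))/2$, and $\mathbb E|V(q)-\bar V(q)|\le J^{-1/2}$. Adding a tail item never lowers revenue, and
$$R_q(\text{tail})-R_q(\text{tail and pivot})=\frac{V-1/2}{6(1+V)(5/4+V)} .$$
The denominator is at most $40$.

Call a round a *mistake* if the pivot is offered when $\sigma(q_t)=1$ or withheld when $\sigma(q_t)=-1$. A mistake costs at least $(\epsilon/2-|V-\bar V|)/40$. If $X$ is the fraction of rounds that are mistakes, the regret averaged over the tail is at least
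$$\frac T{40}\Big(\frac\epsilon2\,\mathbb EX-J^{-1/2}\Big).\tag{5}$$

*Step 2: an averaged model.* For any $\sigma$, let $\bar{\mathbb P}_\sigma$ be the law of the history when each tail item has attraction $(1+\epsilon\sigma(q))/(2J)$.

Flip $\sigma$ at one point $q$. For that user and any assortment, each choice probability changes by a factor between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$. The Kullback–Leibler divergence of such a round is therefore at most $(2\epsilon/(1-\epsilon))^2\le8\epsilon^2$. Other users contribute nothing. So the two histories have divergence at most $8\epsilon^2T/n=1/8$, and total variation distance at most $1/4$ by Pinsker's inequality.

Since $q_t$ is independent of the past, the two probabilities of a mistake given $q_t=q$ average at least $3/8$. Thus $\bar{\mathbb E}_\sigma X$ averages at least $3/8$ over $\sigma$. Some realizable $\sigma$ therefore has $\bar{\mathbb E}_\sigma X\ge1/4$, and we fix it.

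*Step 3: item identities do not help.* Under $\bar{\mathbb P}_\sigma$, the probability that some tail item is bought twice is at most $T^2/J$. Fix a history with no such repetition, and let $i_t$ be its choices. Let $W_t$ and $\bar W_t$ be the total attractions of $S_t$ in the true and averaged models. The probability of this history in the true model, averaged over the tail, equals its $\bar{\mathbb P}_\sigma$-probability times
$$\mathbb E\Bigg[\prod_{t:\ i_t\text{ in the tail}}\frac{e^{u_{i_t}(q_t)}}{1+\epsilon\sigma(q_t)}\ \cdot\ \prod_{t=1}^T\frac{1+\bar W_t}{1+W_t}\Bigg].\tag{6}$$

The factors in the first product involve distinct items and have mean one by (4). They therefore define a change of measure $\tilde{\mathbb E}$ that alters the laws of at most $T$ items. Hence $\tilde{\mathbb E}W_t-\bar W_t\le eT/(2J)$. By Jensen's inequality and $\log(1+x)\le x$, the quantity (6) is at least
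$$\exp\Big(-\sum_t\frac{\tilde{\mathbb E}W_t-\bar W_t}{1+\bar W_t}\Big)\ge1-\frac{2T^2}J .$$
It follows that $\mathbb EX\ge1/4-3T^2/J\ge1/5$.

Since $J^{-1/2}\le\epsilon/20$, the bound (5) is at least $\epsilon T/800$. Some fixed draw of the tail has at least this regret.

If $\mu_\sigma$ is a point mass, take $J=1$. The two models then coincide and $V=\bar V$, so Steps 1 and 2 suffice. ∎

We now let users have $k$ categorical attributes with $s_1,\dots,s_k$ levels, each in one-hot encoding. Thus $\mathcal Q=\{(e_{j_1},\dots,e_{j_k}):j_l\in[s_l]\}$, padded with zeros. Put $M=s_1\cdots s_{k-1}$, so that $n=Ms_k$.

**Lemma 2 (Encoding Signs in the Tail).** *Let $s_1,\dots,s_{k-1}$ be powers of two, possibly equal to one. Suppose that $\sum_ls_l\le d_1$, that $\min\{\sum_ls_l,\ 2^{k-1}M\}\le r$, and that*
$$n\le(2k)^{-k}\sqrt{s_kT/\log T}.\tag{7}$$
*Then $n\le T$, and at least $7/8$ of all $\sigma$ are realizable.*

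*Proof.* Condition (7) and $s_k\le n$ give $n\le T$.

Let $A^{(l)}$ be a $\pm1$ Hadamard matrix of order $s_l$. For $b,j\in\prod_{l<k}[s_l]$ put $\chi_b(j)=\prod_{l<k}A^{(l)}_{b_lj_l}$. Then $\sum_b\chi_b(j)\chi_b(j')=M\mathbf 1\{j=j'\}$. Write a user as $(j,j_k)$, set $\delta=1/(2k)$, and define
$$g_b(j_k)=\epsilon\delta^{-k}\sum_j\chi_b(j)\,\sigma(j,j_k).$$
By Hoeffding's inequality and a union bound over the $n$ pairs $(b,j_k)$, at least $7/8$ of all $\sigma$ satisfy
$$\max_{b,j_k}g_b(j_k)^2\le2\epsilon^2\delta^{-2k}M\log(16n)=\frac{(2k)^{2k}n^2\log(16n)}{32\,s_kT}\le1 .$$

For such $\sigma$, draw $b$ uniformly. Independently draw $\tau\in\{\pm1\}^k$ uniformly subject to $\prod_l\tau_l=1$. Let $\mu_\sigma$ be the law of
$$u(q)=\sum_{l<k}\log\big(1+\delta\tau_lA^{(l)}_{b_lj_l}\big)+\log\big(1+\delta\tau_kg_b(j_k)\big).$$
This function is linear in the one-hot vector $q$. Each term has absolute value at most $2\delta=1/k$, so $u\in\mathbb B$. There are at most $2^{k-1}M$ atoms, all supported on $\sum_ls_l$ coordinates, so the rank condition holds.

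Every nonempty proper subproduct of the $\tau_l$ has mean zero. Expanding the product $e^{u(q)}$ therefore gives
$$\mathbb Ee^{u(q)}=1+\frac{\delta^k}M\sum_b\chi_b(j)g_b(j_k)=1+\epsilon\sigma(j,j_k).\qquad∎$$

*Proof of Theorem 1.* We apply Lemma 1 in three ways.

**(a) One attribute.** Take $\mathcal Q=\{e_1,\dots,e_{d_1}\}$, and let $\mu_\sigma$ be the point mass at $u(e_j)=\log(1+\epsilon\sigma(e_j))$. This gives $\mathcal R_T^*\ge c\sqrt{d_1T}$ with two items.

**(b) Two attributes.** Put $s_2=\lceil d_1/2\rceil$ and $x=\min\{r/2,\ \frac1{16}\sqrt{T/(s_2\log T)}\}$. If $x\ge1$, let $s_1$ be the largest power of two not exceeding $x$. Lemma 2 applies with $k=2$ and $n\ge xs_2/2$. If $x<1$, then $xs_2\le d_1$ and we use (a). In both cases
$$(\mathcal R_T^*)^2\ge cT\min\big\{rd_1,\ \sqrt{d_1T/\log T}\big\}.$$

**(c) $k=k_*$ attributes.** We claim that
$$(\mathcal R_T^*)^2\ge\frac{cTH}{(4e)^k\sqrt{\log T}} .$$
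If $k>r$, then $H\le\binom{r+k}k\le4^k$ and (a) suffices. Otherwise let $s$ be the largest power of two not exceeding $r/k$, and put
$$x=\min\big\{s^k,\ (2k)^{-k}\sqrt{sT/\log T}\big\}.$$
Since $r\le2ks$ and $k!\ge(k/e)^k$, we have
$$\binom{r+k}k\le(4es)^k,\qquad\frac{\sqrt{rT}}{k!}\le(4e)^k(2k)^{-k}\sqrt{sT}.$$
Hence $x\ge H/((4e)^k\sqrt{\log T})$.

If $x<s$, then $x\le d_1$ and (a) again suffices. Otherwise take $s_k=s$, and choose powers of two $s_1,\dots,s_{k-1}\le s$ so that $n$ is the largest power of two not exceeding $x$. Then $\sum_ls_l\le r$ and (7) holds. Lemmas 1 and 2 prove the claim.

Finally, $D\le\min\{rd_1,\sqrt{d_1T}\}+H$ and $\sqrt{4e}<4$. So (b) and (c) give (3). ∎

*Proof of Remark 1.* For $r=1$ use (a). For $r\ge2$ use (b), where now $x=r/2$. Take exactly one tail item for each pair $(b,\tau)$, so that $J=2M\le r$ and $V=\bar V$. A threshold assortment contains all of the tail or none of it, so revenues have the same law as in the averaged model. Steps 1 and 2 of Lemma 1 give the bound. ∎

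### S.2.3 Proof of Theorem 2

**Lemma 3 (Approximation).** *For $r\in[d_1]$, $k\ge0$ and $m\ge1$, there is a class $\mathcal F_{r,k,m}$ with*
$$\log|\mathcal F_{r,k,m}|\le C\Big[rd_1\mathbf 1\{r<d_1\}+\binom{r+k}k+rm\Big]\log T$$
*and the following property. Let $F=\sum_ic_ie^{u_i}$, where $c_i\ge0$, $\sum_ic_i\le1$, and the $u_i\in\mathbb B$ span at most $r$ dimensions. Then some random $f\in\mathcal F_{r,k,m}$ satisfies*
$$\sup_{q\in\mathcal Q}\mathbb E|f(q)-F(q)|\le\frac CT+\frac e{(k+1)!\sqrt m}.$$

*Proof.* By (F2), $u_i=\sum_{l\le r}\lambda_{il}z_l$ with $z_l\in\mathbb B$ and $|\lambda_{il}|\le1$. Round each $z_l$ to a fixed $T^{-2}$-net of $\mathbb B$, and let $E$ be the span of the results. By (F1) there are $T^{O(rd_1)}$ possibilities for $E$. If $r=d_1$, let $E$ instead be the space of all linear functions on $\mathcal Q$.

Each $u_i$ lies within $1/T$ of $E$, and hence within $2/T$ of $E\cap\mathbb B$. So it lies within $3/T$ of a point $\tilde u_i$ in a fixed net of $E\cap\mathbb B$ of size $T^{O(r)}$. Replacing $u_i$ by $\tilde u_i$ changes $F$ by at most $C/T$.

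Write $e^x=\sum_{l\le k}x^l/l!+\phi(x)$. Then $\phi(0)=0$, and $|\phi|\le e/(k+1)!$ on $[-1,1]$. The polynomial part of $\sum_ic_ie^{\tilde u_i}$ is bounded by $e$ and lies in a space of dimension at most $\binom{r+k}k$ determined by $E$. Round it to a $1/T$-net.

For the remainder we use Maurey's sampling argument (Pisier, 1981). Let $U_1,\dots,U_m$ be i.i.d., equal to $\tilde u_i$ with probability $c_i$ and to $0$ with the remaining probability. At each $q$, the average $m^{-1}\sum_l\phi(U_l(q))$ has mean $\sum_ic_i\phi(\tilde u_i(q))$ and standard deviation at most $e/((k+1)!\sqrt m)$.

Let $f$ be the sum of the two parts, and let $\mathcal F_{r,k,m}$ consist of all functions that can arise in this way. Its size is bounded by (F1). ∎

For item $i$, define $L_i(q,\theta)=|\rho_i-\theta^*(q)|\,\mathbf 1\{i\in S_\theta\triangle S_{\theta^*(q)}\}$.

**Lemma 4.** *Suppose $|\vartheta-\rho_i|\le1/T$, and put $\Delta=|f(q)-F_q(\vartheta)|$. For all $\theta\in[0,1]$,*
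$$L_i(q,\theta)\le4h_{f,\vartheta}(q,\theta)\big(R_q(S_\theta)-\theta\big)+5\Delta+33/T .$$

*Proof.* We omit $q$, and let $s$ be the sign in the definition of $h$. Then $sG(\vartheta)\ge-\Delta$, and hence $s(\theta^*-\vartheta)\ge-\Delta$.

If $h\ne0$, then $s(\theta-\vartheta)<2/T$. The slope bound on $G$ then gives $sG(\theta)\ge-\Delta-8/T$. By (1), we always have
$$h\cdot(R(S_\theta)-\theta)\ge-\Delta-8/T .$$
This proves the lemma when $L_i\le\Delta+1/T$.

If $L_i>\Delta+1/T$, then $\rho_i$ lies between $\theta$ and $\theta^*$. Moreover $s(\theta^*-\rho_i)\ge-\Delta-1/T$ forces $s(\theta^*-\rho_i)>0$. So $s(\rho_i-\theta)\ge0$, which gives $h=s$. By (1), $h\cdot(R(S_\theta)-\theta)\ge|\theta^*-\theta|/4\ge L_i/4$. ∎

*Proof of Theorem 2.* The choice of $\theta_t$ ensures $A(\theta_t)(Y_t-\theta_t)\le0$, so the total capital never exceeds one. Consider a bettor with indices $(r',k,m)$. Its initial capital is $e^{-\mathsf L}$, where $1\le\mathsf L\le\log|\mathcal F_{r',k,m}|+C\log T$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
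$$\sum_th_{f,\vartheta}(q_t,\theta_t)(Y_t-\theta_t)\le\min\Big\{T,\ \min_\eta\Big(\frac{\mathsf L}\eta+\eta T\Big)\Big\}\le4\sqrt{\mathsf LT}.$$
After taking expectations, we may replace $Y_t$ by $R_{q_t}(S_{\theta_t})$.

Let $r'\ge r$. For item $i$, pick $\vartheta\in\mathcal G$ within $1/T$ of $\rho_i$, and apply Lemma 3 to $q\mapsto F_q(\vartheta)$. Sum Lemma 4 over $t$ and average over the random $f$, drawn independently of the history. This gives
$$\mathbb E\sum_tL_i(q_t,\theta_t)\le C\Big(\sqrt{\mathsf LT}+\frac T{(k+1)!\sqrt m}\Big).$$
By (2), the regret of a round is at most $e\sum_ia_iL_i$. Since $\sum_ia_i\le1$, the same bound holds for $\mathcal R_T$.

It remains to choose the indices. Taking $r'=d_1$, $k=0$ and $m=\lceil\sqrt{T/d_1}\rceil$ gives $\mathcal R_T^2\le C\sqrt{d_1T}\,T\log T$.

Alternatively, take $r'=r$, and let $k\ge0$ be largest with $\binom{r+k}k\le H$. Since $1\le H\le T$, such a $k$ exists and is below $T$. The definition of $H$ then forces $B:=\sqrt{rT}/(k+1)!\le H$. With $m=\lceil B/r\rceil$ we have $rm\le r+H$ and $T/((k+1)!\sqrt m)\le\sqrt{TB}$. Hence $\mathcal R_T^2\le C(rd_1+H)\,T\log T$. ∎

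### S.2.4 Proof of Corollary 1

Since $1\le H\le\sqrt{rT}/k_*!$, we have $k_*!\le T$. If $k_*\ge2$, its minimality gives $\binom{r+k_*-1}{k_*-1}<\sqrt{rT}/k_*!$. Hence $r^{k_*-1}\le T$ in all cases.

For part 1, note that $H\le(k_*+1)^r\le(C\log T)^r$. Now apply Theorem 2 and the first bound of Theorem 1.

For part 2, write $k=x\log T/\log\log T$. Only bounded $x$ matters, because $k_*!\le T$. Uniformly over bounded $x$,
$$\log k!=(x+o(1))\log T,$$
$$\log\binom{r+k}k=k\log(1+r/k)+O(k)=\big(x(\gamma-1)_++o(1)\big)\log T .$$
The maximum of $\min\{x(\gamma-1)_+,\ \frac12-x\}$ over $x\geq0$ is $(\frac12-\frac1{2\gamma})_+$. This is the exponent of $T$ in $H$, and hence in $D$. Also $4^{k_*}=T^{o(1)}$.

For part 3, we have $k_*\le1+1/\gamma$. With $k=\lceil1/\gamma\rceil$, we also have $\binom{r+k}k\ge r^k/k!\ge\sqrt{rT}/k!$. So $\sqrt{rT}/k!\le H\le\sqrt{rT}$. ∎

### S.2.5 Proof of Theorem 3

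Fix a completed epoch and condition on the earlier ones. Then $\ell$ is fixed, and the rounds of the epoch are i.i.d. Define
$$\mathcal E(q)=\sum_{i\in S_{\ell(q)}}\Big(\sqrt{w_i(q)}-\sqrt{\hat w_i(q)}\Big)^2 .$$

**Lemma 5 (Accuracy of the Initial Estimate).** *There is a known finite class $\mathcal W$ of models with $\hat u_i\in\mathbb B$, $\hat a_i>0$ and $\sum_i\hat a_i\le2$ such that, with probability at least $1-2T^{-2}$,*
$$n\,\mathbb E_q\mathcal E(q)\le C\Gamma\qquad\text{and}\qquad\sum_{j=1}^n\mathcal E(q_j)\le C\Gamma .$$

*Proof.* Let $\mathcal W$ consist of the following roundings of all models that satisfy Assumptions 2 and 3.

For the main effects, put $\log\tilde a_i=\lceil T\max\{p_i^\top\beta,-\log(NT)\}\rceil/T$. Then
$$a_i\le\tilde a_i\le e^{1/T}\Big(a_i+\frac1{NT}\Big),$$
so $\sum_i\tilde a_i\le2$. The vector $\tilde a$ is determined by the membership of $\beta$ in $O(NT\log(NT))$ half-spaces of $\mathbb R^{d_2}$. It therefore takes $(NT)^{O(d_2)}$ values.

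For the interactions, write $u_i=\sum_l\lambda_{il}z_l$ in a basis given by (F2). Each $\lambda_{il}$ is linear in $p_i$. So $(\lambda_{il})_{i\in[N]}$ lies in the supremum-norm unit ball of a known space of dimension at most $d_2$. Round these vectors and the $z_l$ to $T^{-2}$-nets, and divide the resulting sums by $1+2/T$. This gives $\tilde u_i\in\mathbb B$ within $4/T$ of $u_i$, with $T^{O(r(d_1+d_2))}$ possibilities in total.

Thus $\log|\mathcal W|\le C\Gamma$. Every choice probability of the rounded true model is at least $e^{-C/T}$ times the true one.

For a model in $\mathcal W$ with choice probabilities $P'$, let $\mathsf h^2=\mathbb E_q\sum_{i\in S_{\ell(q)}\cup\{0\}}(\sqrt{P_i}-\sqrt{P_i'})^2$. Its likelihood ratio $\mathrm{LR}$ against the truth on $n$ rounds satisfies $\mathbb E\sqrt{\mathrm{LR}}\le e^{-n\mathsf h^2/2}$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ every model satisfies
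$$n\mathsf h^2\le2\log(|\mathcal W|T^2)-\log\mathrm{LR}.$$
The maximum likelihood estimate has $\log\mathrm{LR}\ge-C$, so it satisfies $n\mathsf h^2\le C\Gamma$.

Since $w_i=P_i/P_0$ and $P_0,\hat P_0\ge1/7$,
$$\big|\sqrt{w_i}-\sqrt{\hat w_i}\big|\le\sqrt7\,\big|\sqrt{P_i}-\hat P_i^{1/2}\big|+7\hat P_i^{1/2}\big|\sqrt{P_0}-\hat P_0^{1/2}\big| .$$
Squaring and summing gives the first claim. The second follows from Bernstein's inequality, because $0\le\mathcal E\le9$ and the second half of the epoch is independent of $\hat w$. ∎

Define $\psi_i=e^{-\hat u_i}(w_i-\hat w_i)$. The sign in the next lemma matters: it lets us form lower confidence bounds without knowing $\mathcal E(q)$.

**Lemma 6 (One-Sided Linearization).** *For each $i$ there is an affine function $b_i$ such that, on $\mathcal Q$,*
$$|b_i|\le5\hat a_i,\qquad0\le\psi_i-b_i\le C\big(\sqrt{w_i}-\sqrt{\hat w_i}\big)^2 .$$

*Proof.* The function $\lambda=\log(w_i/\hat w_i)$ is affine and lies within $2$ of $\lambda_0=\log(a_i/\hat a_i)$. We have
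$$\psi_i=\hat a_i(e^\lambda-1),\qquad\big(\sqrt{w_i}-\sqrt{\hat w_i}\big)^2\ge e^{-1}\hat a_i(e^{\lambda/2}-1)^2 .$$

- If $|\lambda_0|\le3$, then $|\lambda|\le5$. Take $b_i=\hat a_i\lambda$.
- If $\lambda_0>3$, then $\lambda>1$. Take $b_i=0$.
- If $\lambda_0<-3$, then $\lambda<-1$. Take $b_i=-\hat a_i$.

In these cases $(\psi_i-b_i)/\hat a_i$ equals $e^\lambda-1-\lambda$, $e^\lambda-1$ and $e^\lambda$ respectively. On the corresponding range, each lies between $0$ and $C(e^{\lambda/2}-1)^2$. ∎

*Proof of Theorem 3.* Let $q$ be a user independent of the data. For $\theta\ge\ell(q)$, put $c_i=(\rho_i-\theta)_+e^{\hat u_i(q)}\in[0,e]$ and
$$F_q^\circ(\theta)=\sum_ic_i\big(\hat a_i+b_i(q)\big).$$
Since $F_q(\theta)=\sum_ic_i(\hat a_i+\psi_i(q))$, Lemma 6 gives
$$F_q(\theta)-C\mathcal E(q)\le F_q^\circ(\theta)\le F_q(\theta).\tag{8}$$

*Step 1: the confidence bound.* Condition on $\hat w$, $q$ and $q_1,\dots,q_n$, and work on the event of Lemma 5. The choices of the users $q_j$ are then independent, and $\mathbb E\xi_{ij}=(P_{0j}/\hat P_{0j})\,\psi_i(q_j)$.

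By Cauchy–Schwarz, $\sum_{i\in S_{\ell(q_j)}}|w_i(q_j)-\hat w_i(q_j)|\le C\sqrt{\mathcal E(q_j)}$. The same bound therefore holds for $|P_{0j}/\hat P_{0j}-1|$ and for $\sum_{i\in S_{\ell(q_j)}}|\psi_i(q_j)|$. With Lemma 6, this yields
$$\sum_{i\in S_{\ell(q_j)}}\big|\mathbb E\xi_{ij}-b_i(q_j)\big|\le C\mathcal E(q_j).\tag{9}$$

Since $\pi_j\le1$ and $\Lambda_m\succeq\Lambda_{j-1}$ for $j\le m$, the weights satisfy
$$\sum_{j\le m}\alpha_j^2\le\nu(q)^2,\qquad|\alpha_j|\le\pi_j\nu_j\,\nu(q)\le\nu(q)/\Gamma .\tag{10}$$

Write $b_i(q)=v_i^\top x(q)$. The coordinates of $v_i$ are values of $b_i$ on $\mathcal Q$, so $\|v_i\|_{\Lambda_0}\le5\hat a_i$. Also $\sum_{j\le m}\alpha_jx_j=x(q)-\Lambda_0\Lambda_m^{-1}x(q)$. Hence
$$\Big|\sum_{j\le m}\alpha_jb_i(q_j)-b_i(q)\Big|\le5\hat a_i\,\nu(q).\tag{11}$$

Let $X_j=\sum_{i\in S_\theta}c_i\xi_{ij}$. A user buys at most one item and $\sum_i\hat a_i\le2$, so $|X_j|\le C$ whatever the size of the catalog. Now
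$$\begin{aligned}\hat F_q(\theta)-F_q^\circ(\theta)={}&\sum_{j\le m}\alpha_j(X_j-\mathbb EX_j)+\sum_{j\le m}\alpha_j\sum_{i\in S_\theta}c_i\big(\mathbb E\xi_{ij}-b_i(q_j)\big)\\&+\sum_{i\in S_\theta}c_i\Big(\sum_{j\le m}\alpha_jb_i(q_j)-b_i(q)\Big).\end{aligned}$$
The last two terms are at most $C\nu(q)$ in absolute value, by (9)–(11) and Lemma 5. We bound the first by Hoeffding's inequality and (10), with a union bound over $\mathcal G$. For $C_0$ large enough, with overall probability at least $1-3T^{-2}$,
$$|\hat F_q(\theta)-F_q^\circ(\theta)|\le C_0\sqrt{\log T}\,\nu(q)\quad\text{for all }\theta\in\mathcal G\text{ with }\theta\ge\ell(q).\tag{12}$$

*Step 2: the new threshold.* Suppose that (12) holds and $\ell(q)\le\theta^*(q)$. By (8), any $\theta$ that passes the test in Step 6 of Algorithm 2 has $G_q(\theta)\ge0$. So $\ell'(q)\le\theta^*(q)$.

Conversely, $G_q(\theta)\ge\theta^*(q)-\theta$ for $\theta\le\theta^*(q)$. Hence every grid point $\theta\ge\ell(q)$ with $\theta^*(q)-\theta\ge2C_0\sqrt{\log T}\,\nu(q)+C\mathcal E(q)$ passes the test. By (1), $R_q(S_{\ell'(q)})\ge\ell'(q)$. The regret of offering $S_{\ell'(q)}$ is therefore at most
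$$\theta^*(q)-\ell'(q)\le C\sqrt{\log T}\,\min\{1,\nu(q)\}+C\mathcal E(q)+1/T.\tag{13}$$

*Step 3: the average width.* Insert $q$ into the sorted list, and run Step 4 of Algorithm 2 on all $n+1$ users. The value $\nu_j$ assigned to $q$ is $\nu(q)$. By exchangeability,
$$(n+1)\,\mathbb E\min\{1,\nu(q)\}=\mathbb E\sum_{j=1}^{n+1}\min\{1,\nu_j\}.$$

Put $z_j=\min\{1,\pi_j\nu_j^2\}$. Since $\det\Lambda_j=(1+\pi_j\nu_j^2)\det\Lambda_{j-1}$, the potential argument of Abbasi-Yadkori et al. (2011) gives
$$\sum_jz_j\le2\log\frac{\det\Lambda_{n+1}}{\det\Lambda_0}\le2d\log\big(1+(n+1)d\big)\le Cd_1\log T .$$
If $\pi_j=1$, then $\min\{1,\nu_j\}=\sqrt{z_j}$. Otherwise $\min\{1,\nu_j\}\le\Gamma z_j$. Hence
$$(n+1)\,\mathbb E\min\{1,\nu(q)\}\le C\sqrt{nd_1\log T}+C\Gamma d_1\log T.\tag{14}$$

*Step 4: summation.* A user in the next epoch is independent of all completed epochs. So (12) holds for that user in every one of them, except with probability $CT^{-2}\log T$. Starting from $\ell\equiv0$, induction over the epochs then gives (13).

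The next epoch has at most $4n$ rounds. By (13), (14) and Lemma 5, its regret is at most
$$C\sqrt{nd_1}\log T+C\Gamma d_1\log^{3/2}T .$$
The first epoch costs at most $2$. Summing over the $O(\log T)$ epochs proves the theorem. ∎

### S.2.6 Proof of Proposition 1

For part 1, run the policy on $K$ items of highest revenue. They contain every $S_{\theta^*(q)}$.

For part 2, run it on a uniformly random $K$-subset $I$ of the catalog. Removing items raises the choice probabilities of the others, so $\mathbb E_IR_q(S\cap I)\ge(K/N)R_q(S)$ for every $S$.

For part 3, first pad the instances of Lemma 1 to $N$ items. The added items have zero revenue, no interaction, and known attractions of total at most $1/4$. Showing them never raises revenue, and the tail and pivot fit within the capacity. The proof of Lemma 1 is unchanged, so both bounds of Theorem 1 persist.

Next, take basis vectors as features, $\rho_i=1$ and $\Phi=0$. For a uniformly random $K$-set $I$, put
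$$a_i=\frac1{2N}+\frac{\mathbf 1\{i\in I\}}{2K}.$$
The map $W\mapsto W/(1+W)$ has slope at least $1/4$ on $[0,1]$. So an assortment with $|S|\le K$ has regret at least $(1-|S\cap I|/K)/8$.

For fixed $S$, the count $|S\cap I|$ has mean at most $K^2/N$ and is sub-Gaussian with variance proxy $K/4$ (Hoeffding, 1963). Each choice has at most $K+1$ outcomes, so the mutual information between $I$ and $S_t$ is at most $T\log(K+1)$. The Donsker–Varadhan inequality, applied as in Xu and Raginsky (2017), gives
$$\mathbb E|S_t\cap I|\le K^2/N+\sqrt{KT\log(K+1)/2}.$$
For $K\ge CT^3$, the regret is thus at least $T(1-K/N)/8-C\sqrt{\log T}$. The lower bound $c\sqrt T$ from Theorem 1 absorbs the last term. Combining this with (3) completes the proof. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

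Chen, X. and Wang, Y. (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*.

Chen, X., Wang, Y. and Zhou, Y. (2018). An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.

Chen, X., Wang, Y. and Zhou, Y. (2020). Dynamic assortment optimization with changing contextual information. *Journal of Machine Learning Research*.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.

Han, Y., Zhou, Z. and Weissman, T. (2020). Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*.

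Jedra, Y., Réveillard, W., Stojanovic, S. and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*.

Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.

Kallus, N. and Udell, M. (2020). Dynamic assortment personalization in high dimensions. *Operations Research*.

Lee, J. and Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.

Lee, S. J., Sun, W. W. and Liu, Y. (2024). Low-rank online dynamic assortment with dual contextual information. arXiv:2404.17592.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. *FOCS*.

Perdomo, J. C. (2025). Revisiting the predictability of performative, social events. arXiv:2503.11713.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

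Talluri, K. and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science*.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

Zhang, M. and Luo, H. (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

Zhang, Y., Han, Y., Shan, H., Blanchet, J. and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
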